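# GLOBAL OPTIMIZATION OF MIXED-INTEGER ODE CONSTRAINED NETWORK PROBLEMS WITHOUT BRANCHING ON PASSIVE ARCS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixed-integer optimization problems on networks whose arcs carry ordinary differential equations (ODEs). Habeck, Pfetsch, and Ulbrich showed that adaptive spatial branch-and-bound solves such problems up to tolerances $\varepsilon$ and $\delta$ after finitely many nodes. We give a method with an explicit node bound whose exponent does not involve the *passive* arcs, whose ODE is monotone in the flow in a quantitative sense. Suppose the data are Lipschitz with known constants, and there are $\kappa$ other (*active*) arcs and $k$ further continuous variables. Then $\Gamma^\kappa\min\{\varepsilon,\delta,1\}^{-(k+\kappa+1)}$ nodes per integer assignment suffice, up to a logarithm and a factor that, for fixed $k+\kappa$, is polynomial in the network size and the magnitude of the data. Here $\Gamma$ bounds the amplification of pressure changes along paths. Each node takes polynomially many operations and ODE evaluations, and no convexity is required. Both exponents are optimal for deterministic methods with a black-box objective. We apply the method to subsonic stationary gas transport with moderate slopes and with objective and constraints that separate over the arcs. If no active element lies on a cycle, the total running time is polynomial in the size, the magnitude of the data, $1/\varepsilon$ and $1/\delta$, for arbitrarily meshed pipes and any number of binary variables. At bounded normalized throughput, the same holds with a bounded number of active elements in every block of the network.

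## 1. Introduction

This paper concerns the worst-case effort of solving mixed-integer problems with ODE constraints on a network to global optimality. Let $\mathcal G=(\mathcal V,\mathcal A)$ be a connected directed graph without loops, with $n$ vertices and $m\ge1$ arcs. The problems have the form

$$
\begin{aligned}
\min\quad & C(x,p,q,z)\\
\text{s.t.}\quad & G(x,p,q,z)\le 0,\qquad \operatorname{div}q=b,\\
& \partial_s y_a=f_a(s,q_a,y_a),\quad y_a(0)=p_u,\quad y_a(1)=p_v && \forall a=(u,v)\in\mathcal A_{pas},\\
& x\in X,\ p\in P,\ q\in Q,\ z\in Z.
\end{aligned}\tag{1}
$$

The pressures $p$ and flows $q$ range over boxes $P\subset\mathbb R^{\mathcal V}$ and $Q\subset\mathbb R^{\mathcal A}$. The set $X\subset\mathbb R^k$ is a polytope, and $Z$ is a finite set of integer vectors. We write $\operatorname{div}_v q$ for the net outflow at $v$ and assume $\sum_v b_v=0$.

The arcs in $\mathcal A_{pas}$ are called *passive*. They must satisfy a monotonicity condition (Assumption 2), which holds for gas and water pipes. The other $\kappa$ arcs, such as compressors and valves, are called *active* and are described by $G$.

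Further ODE constraints, including coupled systems, can be written into $G$ by means of their solution operators. Thus (1) contains the class studied by Habeck, Pfetsch, and Ulbrich [10]. Their main result [10, Theorem 2.6] states that an adaptive spatial branch-and-bound algorithm finds an $(\varepsilon,\delta)$-optimal solution or detects infeasibility after finitely many nodes. It assumes that the inner cutting loop terminates and that the relaxations converge. They verify the ODE-related hypotheses for gas transport using convexity [10, Corollary 4.11]. No node bound is given, and counting boxes yields only a bound whose exponent grows with $n+m$.

We strengthen these results with a different algorithm. It needs numerical Lipschitz constants in place of the hypotheses on relaxations.

- Theorem 2.9 gives a node bound with exponent $k+\kappa+1$, regardless of the number of passive ODEs and of the topology. The work per node is polynomial when ODE evaluations are counted as oracle calls.
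- Theorem 2.10 shows that this exponent, and that of the amplification factor $\Gamma$, are optimal for deterministic methods that access $C$ by evaluations.
- Theorem 2.11 treats problems that separate over the arcs. On decomposable networks, which may have unbounded treewidth, it avoids the enumeration of $Z$ and allows arbitrarily many active arcs.
- For subsonic gas flow, Lemma 4.2 bounds $\Gamma$ in terms of the throughput, independently of the number of pipes. Corollary 4.3 gives the polynomial running times stated in the abstract, including the cost of solving the ODEs.

Section 2 develops the method, Section 3 gives a criterion for passivity, and Section 4 treats gas transport.

### 1.1. Literature Review

Finite termination without convexity is known. Schmidt, Sirvent, and Wollner [15, 16] handle Lipschitz nonlinearities and give worst-case iteration bounds, and Gugat et al. [9] give a related decomposition for gas networks. These methods solve a mixed-integer master problem in every iteration, so their analysis does not give a polynomial running time.

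The closest polynomial guarantee we know is due to Bienstock and Muñoz [2]. They approximate polynomial network problems of bounded treewidth, and the bounded-treewidth case of Corollary 2.12 is essentially their result. Exact optimization with switches is NP-hard, see Groß et al. [8].

For potential-based flows, the flows in a passive subnetwork with given supplies do not depend on its pressure level. This underlies the network reduction of Ríos-Mercado et al. [14]. Dynamic programming over pressures goes back to Wong and Larson [19]. We use both ideas, but with general ODEs the flows change with the pressure level. For the simulation of such gas networks see Srinivasan and Sundar [17].

Branching in a reduced space is due to Epperly and Pistikopoulos [6]; see Stuber et al. [18] for implicitly defined states. Comparison arguments for monotone networks are classical [3, 13]. Our treatment of active arcs follows Minty's parametrization [11], and the lower bound uses the standard bump argument [12].

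Fan and Kim [7] recently gave a polynomial algorithm for the ARRIVAL problem, which repeatedly solves and corrects a simplified monotone network. Polynomial computation of fixed points of $\ell_1$-contractions is the subject of [5]. For Lipschitz flow laws, our network equations can be written as an $\ell_1$-nonexpansive fixed point problem. We therefore do not claim their polynomial solvability as new. We include a direct proof, using the push and relabel steps of Bertsekas [1], because our flow laws are only Hölder continuous and are evaluated inexactly. To our knowledge, the optimization bounds listed above are new. Without passive arcs, Theorem 2.9 amounts to the classical grid bound for Lipschitz problems.

## 2. Solution Method

All distances refer to the maximum norm. A function is *evaluable* if an oracle returns its value to any requested accuracy. For solution operators of ODEs, the enclosures of [10, Assumption 2] provide such an oracle. Throughout, $K\ge2$ is a known constant.

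**ASSUMPTION 1.** *All coordinates of $b$ and of the points of $X$, $P$, $Q$ lie in $[-K,K]$. For each $z$, the function $C$ and the components of $G$ are evaluable and $K$-Lipschitz.*

**ASSUMPTION 2.** *The ODE constraint of each passive arc $a=(u,v)$ is given as an equation $H_a(p_u,p_v,q_a)=0$. Here $H_a\colon\mathbb R^3\to\mathbb R$ is evaluable and Lipschitz, and $|H_a(0)|\le K$. Almost everywhere, $H_1=\partial_{p_u}H_a$, $H_2=-\partial_{p_v}H_a$ and $H_3=-\partial_qH_a$ satisfy*

$$
\frac1K\le H_1,H_2\le K,\qquad \frac{\min\{|q|,1\}+|H_1-H_2|}{K}\le H_3\le K .
$$

The function $H_a$ is the residual of the ODE constraint, extended beyond the variable bounds. It is constructed in Sections 3 and 4. We use the solution concept of [10].

**DEFINITION 2.1.** *A point of $X\times P\times Q\times Z$ is* $\delta$-feasible *if $G\le\delta$, $\|\operatorname{div}q-b\|_\infty\le\delta$, and $|H_a|\le\delta$ for all passive arcs. It is* $(\varepsilon,\delta)$-optimal *if also $C\le C^*+\varepsilon$. Here $C^*$ is the optimal value of (1), with $C^*=\infty$ if (1) is infeasible.*

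We give each active arc the auxiliary function $H_a=p_u-p_v-q_a$, which satisfies the inequalities of Assumption 2. For $a=(u,v)$, let $\bar a=(v,u)$, $q_{\bar a}=-q_a$ and $H_{\bar a}(y',y,q)=-H_a(y,y',-q)$. The inequalities then also hold for $\bar a$. Let $\mathcal E$ be the set of all arcs and their reverses.

**LEMMA 2.2.** *For $e\in\mathcal E$, the equation $H_e(y,y',q)=0$ has unique solutions $y'=F_e(q,y)$ and $q=\phi_e(y,y')$, with the following properties.*

(a) *$F_e$ is decreasing in $q$, increasing in $y$, and $K^2$-Lipschitz in each argument. The function $\phi_e$ is increasing in $y$ and decreasing in $y'$.*

(b) *$|\phi_e(y+r,y'+r)-\phi_e(y,y')|\le K|r|$ for all $r\in\mathbb R$.*

(c) *If $|H_e(y,y',q)|\le r$, then $|q-\phi_e(y,y')|\le2\sqrt{Kr}+2Kr$. In particular, $|\phi_e(0,0)|\le3K^2$, and $\phi_e$ changes by at most $6K^2\sqrt h$ if each argument changes by at most $h\le1$.*

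*Proof.* By Fubini's theorem and continuity, bounds on a directional derivative that hold almost everywhere can be integrated along every segment in that direction. The integral of $\min\{|q|,1\}$ over an interval of length $L$ is at least $\min\{L^2/4,L/2\}$. Together with the bounds on $H_1,H_2,H_3$, this gives existence, uniqueness, (a) and (c).

The derivative of $H_e$ in the direction $(r,r,K|r|)$ is $(H_1-H_2)r-KH_3|r|\le0$. Hence $\phi_e(y+r,y'+r)\le\phi_e(y,y')+K|r|$. Exchanging the two points gives (b). ∎

Let $\gamma_e(q)$ be the least Lipschitz constant of $F_e(q,\cdot)$. The *gain* of a flow $q\in\mathbb R^{\mathcal A}$ is

$$
\Gamma(q)=\max\Big\{\prod_{e\in\mathcal P}\gamma_e(q_e)\ :\ \mathcal P\text{ a simple, possibly empty, path in }\mathcal E\Big\}.
$$

We always have $1\le\Gamma(q)\le K^{2n}$. Active arcs contribute the factor $1$, and so do arcs whose flow depends only on $p_u-p_v$.

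Write $\phi(p)=(\phi_a(p_u,p_v))_{a\in\mathcal A}$ and $E(p)=\operatorname{div}\phi(p)$. Fix a root $o\in\mathcal V$.

**LEMMA 2.3.** *Let $p,p'\in\mathbb R^{\mathcal V}$, $q=\phi(p)$, $q'=\phi(p')$ and $\zeta=\sum_{v\ne o}|E_v(p)-E_v(p')|$. Then*

$$
p_v-p'_v\le\min\{\Gamma(q),\Gamma(q')\}\big((p_o-p'_o)_++nK^2\zeta\big)\quad\forall v\in\mathcal V,\tag{2}
$$

$$
\|q-q'\|_\infty\le\zeta+mK\|p-p'\|_\infty.\tag{3}
$$

*Proof.* For each $U\subset\mathcal V$, the sum of $q_e-q'_e$ over the arcs $e\in\mathcal E$ leaving $U$ has modulus at most $\zeta$, because $U$ or its complement avoids $o$.

Start with $U=\{o\}$. While $U\ne\mathcal V$, some $e=(u,v)$ leaving $U$ satisfies $q_e\ge q'_e-\zeta$. Changing the arguments of $F_e$ one at a time, in either order, gives

$$
p_v-p'_v=F_e(q_e,p_u)-F_e(q'_e,p'_u)\le\min\{\gamma_e(q_e),\gamma_e(q'_e)\}(p_u-p'_u)_++K^2\zeta .
$$

Add $v$ to $U$ and continue. The chosen arcs form a spanning tree, and iterating the inequality along its paths proves (2).

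For (3), let $D=p-p'$ and $M=\|D\|_\infty$. By Lemma 2.2(a) and (b), every $e=(u,v)$ with $D_u\ge D_v$ has $q_e-q'_e\ge-KM$. Now take any $e=(u,v)\in\mathcal E$. If $D_u\le D_v$, applying this to $\bar e$ gives $q_e-q'_e\le KM$. Otherwise $e$ leaves $U=\{w:D_w\ge D_u\}$, and every other arc leaving $U$ contributes at least $-KM$ to the sum above. Hence $q_e-q'_e\le\zeta+(m-1)KM$. ∎

Let $\mathcal M$ be the set of all $(p,q)\in\mathbb R^{\mathcal V}\times\mathbb R^{\mathcal A}$ with $\operatorname{div}q=b$ and $H_a=0$ on all passive arcs. We regard $\theta\in\mathbb R^\kappa$ as a flow supported on the active arcs.

**COROLLARY 2.4.** *The map $p\mapsto(p_o,(E_v(p))_{v\ne o})$ is a bijection of $\mathbb R^n$. Hence*

$$
p_o=t,\qquad E(p)=b-\operatorname{div}\theta,\qquad q=\phi(p)+\theta
$$

*defines a unique* state *$(p(\theta,t),q(\theta,t))$. The states are exactly the points of $\mathcal M$, and $p(\theta,t)$ is nondecreasing in $t$.*

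*Proof.* The map is continuous. By (2), it is injective with a Lipschitz inverse on its image. The image is therefore closed, and it is open by invariance of domain. The equation at $o$ follows by summation. Every state lies in $\mathcal M$. Conversely, a point of $\mathcal M$ is the state with $t=p_o$ and $\theta_a=q_a-p_u+p_v$. Monotonicity is (2) with $\zeta=0$. ∎

### 2.1. Adaptive Computation of States

Fix a resolution $\rho\in(0,1]$ and put

$$
\rho'=\frac{\rho}{10mK},\qquad \ell=\Big\lceil n\log_2K+\log_2\frac m\rho\Big\rceil,\qquad \Lambda=nK^{2n+2}.
$$

Let $\|\theta\|_\infty\le3K$ and $|t|\le K$, and write $\hat b=b-\operatorname{div}\theta$ and $p^*=p(\theta,t)$. Comparing $p^*$ with $0$ in (2) gives $\|p^*\|_\infty\le11mK^2\Lambda$. Let $R$ be the least power of two with $R\ge12mK^2\Lambda$. The functions $\phi_e$ are evaluated with error at most $\xi$, a negative power of two chosen below.

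Each vertex $v\ne o$ has a finite set of *breakpoints* $B_v\subset[-R,R]$ that contains $\pm R$. Its *cells* are, in increasing order, $\{-R\}$, the closed intervals between consecutive breakpoints, and $\{R\}$. The root has the single cell $\{t\}$. A *cell solution* consists of one cell $[\underline y_v,\overline y_v]$ for each vertex and a flow $q$ such that

$$
q_e\le\phi_e(\overline y_u,\underline y_v)+\xi\qquad\forall e=(u,v)\in\mathcal E,\tag{4}
$$

$$
\operatorname{div}_vq<\hat b_v\Rightarrow\underline y_v=R,\qquad \operatorname{div}_vq>\hat b_v\Rightarrow\overline y_v=-R\qquad\forall v\ne o.\tag{5}
$$

**LEMMA 2.5.** *If $|B_v|\le J$ for all $v\neq o$, a cell solution can be found with $O(mJ)$ evaluations of the $\phi_e$ and $O(m^2J)$ operations.*

*Proof.* We maintain approximations $\tilde\phi_e$ of $\phi_e(\overline y_u,\overline y_v)$ with $\tilde\phi_{\bar e}=-\tilde\phi_e$. They are recomputed when the cell at an end of $e$ changes. Initially every vertex has its lowest cell, and $q_e=\tilde\phi_e$.

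An arc $e\in\mathcal E$ is *open* if $q_e<\tilde\phi_e$. The *excess* of $v$ is $\hat b_v-\operatorname{div}_vq$. The *sinks* are the root, the vertices with cell $\{R\}$, and the vertices with negative excess. While some non-sink has positive excess, walk from it along open arcs until one of the following happens.

1. The walk reaches a sink. Increase the flow on the path until an arc closes, the excess at the start vanishes, or a negative excess at the end vanishes.
2. The walk repeats a vertex. Increase the flow on the resulting cycle until an arc closes.
3. The walk reaches a non-sink $w$ with no open outgoing arc. Move $w$ to its next cell.

Steps 1 and 2 preserve (4), since $\tilde\phi_e\le\phi_e(\overline y_u,\underline y_v)+\xi$. Before Step 3, each arc entering $w$ has $q_e\le\tilde\phi_e$. The new $\underline y_w$ is the old $\overline y_w$, so (4) persists for these arcs. For arcs leaving $w$, the bound in (4) does not decrease. Negative excess is never created, and sinks are never moved. Thus (5) holds at termination.

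Each vertex moves at most $J$ times, and a move opens at most as many arcs as its degree. Steps 1 and 2 open no arc, so at most $2mJ$ of them close an arc. At most $n$ others occur, since they remove an initial excess and no new excess arises at a non-sink. Each step costs $O(m)$ operations. ∎

**LEMMA 2.6.** *Consider a cell solution and $y\in[-R,R]^{\mathcal V}$ with $y_o=t$ and $y_v\notin(\underline y_v,\overline y_v)$ for all $v$. If $E_v(y)<\hat b_v-m\xi$ for all $v\ne o$, then $y\le\underline y$. If $E_v(y)>\hat b_v+m\xi$ for all $v\ne o$, then $y\ge\overline y$.*

*Proof.* In the first case, suppose that $U=\{v:y_v>\underline y_v\}$ is nonempty. It does not contain $o$. For $u\in U$ we have $y_u\ge\overline y_u$ and $\underline y_u<R$, while $y_v\le\underline y_v$ outside $U$. By (5), (4) and monotonicity,

$$
\sum_{u\in U}\hat b_u\le\sum_{e\text{ leaving }U}q_e\le\sum_{u\in U}E_u(y)+m\xi<\sum_{u\in U}\hat b_u,
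$$

a contradiction. The second case is symmetric, with $U=\{v:y_v<\overline y_v\}$ and (4) applied to the entering arcs. ∎

**Algorithm 1** Adaptive computation of a state

*Input:* $\theta$, $t$, $\xi$. *Output:* an approximation of $(p(\theta,t),q(\theta,t))$.

1. Set $\omega\leftarrow16mnK^2\Lambda\xi$, and $B_v\leftarrow\{-R,R\}$ for $v\ne o$.
2. Compute a cell solution $(\underline y,\overline y,q)$.
3. **If** $\operatorname{div}q=\hat b$ and $\|\overline y-\underline y\|_\infty\le\omega$, **return** $(\underline y,q+\theta)$.
4. For each $v\ne o$, add the midpoint of its chosen cell to $B_v$. Go to 2.

**PROPOSITION 2.7.** *For a suitable $\xi=2^{-O(\ell)}$, Algorithm 1 returns a point within distance $\rho'$ of the state. It uses $O(m^4\ell^3)$ operations and evaluations of the $H_a$ to $O(\ell)$ binary digits.*

*Proof.* Take $\xi$ so small that $\omega\le1$. By Corollary 2.4 there are vectors $p^\pm$ with $p_o^\pm=t$ and $E_v(p^\pm)=\hat b_v\pm7mK^2\xi$ for $v\ne o$. Round their non-root coordinates to multiples of $\xi^2$, and call the results $y^\pm$. By Lemma 2.2(c), this changes each $E_v$ by at most $6mK^2\xi$. So $y^-$ and $y^+$ satisfy the respective strict inequalities of Lemma 2.6. By (2), $\|y^\pm-p^*\|_\infty\le\omega/2$, and in particular $\|y^\pm\|_\infty<R$.

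Consider a round in which no $y_v^\pm$ lies in the interior of the cell chosen at $v$. Then $y^-\le\underline y\le\overline y\le y^+$. By (5), the test in Line 3 succeeds.

In every other round, a cell that contains some $y_v^\pm$ in its interior is halved, unless the algorithm stops. For each of these fewer than $2n$ numbers, this happens at most $\log_2(2R/\xi^2)$ times before the number becomes a breakpoint. Hence there are $O(n\log(R/\xi))$ rounds.

At termination, (4) for $e$ and $\bar e$ gives $\|q-\phi(\underline y)\|_\infty\le7K^2\sqrt\omega$. Since $\operatorname{div}q=\hat b$, Lemma 2.3 bounds the error of the output by $2^{O(\ell)}\sqrt\xi$. This is at most $\rho'$ for some $\xi=2^{-O(\ell)}$.

By Lemma 2.2(c), a value of $\phi_e$ is found by $O(\ell)$ bisection steps on $H_e$, stopping when the residual is too small to determine its sign. Lemma 2.5 with $J=O(n\ell)$ gives the stated cost. ∎

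### 2.2. Branching on the Active Arcs

We now cover $\mathcal M\cap(P\times Q)$. The offsets $\theta$ are placed on a grid, and the root pressure is bisected adaptively. Monotonicity in the root pressure ensures that this last direction costs no factor $\Gamma$. Write $P_v=[\underline p_v,\overline p_v]$.

**Algorithm 2** Covering the states

*Input:* $\rho\in(0,1]$, $\Gamma\ge1$. *Output:* a finite set $\mathcal N\subset P\times Q$.

1. Set $h\leftarrow\rho'/(2mnK^2\Gamma)$. Choose a grid $\Theta\subset[-3K,3K]^\kappa$ of $\lceil3K/h\rceil^\kappa$ points that comes within distance $h$ of every point of this cube.
2. Set $\mathcal N\leftarrow\emptyset$ and $\mathcal L\leftarrow\{(\theta,P_o):\theta\in\Theta\}$.
3. **While** $\mathcal L\ne\emptyset$, remove a node $(\theta,[t,t'])$. Use Algorithm 1 to compute approximations $(\tilde p,\tilde q)$ and $(\tilde p',\tilde q')$ of the states at $t$ and $t'$.
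   - **If** $\tilde p_v>\overline p_v+2\rho'$ or $\tilde p'_v<\underline p_v-2\rho'$ for some $v$, prune the node.
   - **Else if** $\|\tilde p'-\tilde p\|_\infty>3\rho'$, bisect $[t,t']$ and add both nodes to $\mathcal L$.
   - **Else if** $(\tilde p,\tilde q)$ is within $9mK\rho'$ of $P\times Q$, add its projection onto $P\times Q$ to $\mathcal N$.

**PROPOSITION 2.8.** *Every point of $\mathcal N$ is within $\rho$ of $\mathcal M$. Every $(p,q)\in\mathcal M\cap(P\times Q)$ with $\Gamma(q)\le\Gamma$ is within $\rho$ of $\mathcal N$. The number of nodes is at most*

$$
\big(61m^2nK^4\Gamma/\rho\big)^\kappa\cdot O\big(mnK^2\ell/\rho\big),
$$

*and the second factor is $1$ if $P_o$ is a single point.*

*Proof.* The first claim follows from $9mK\rho'+\rho'\le\rho$.

For the second, let $(p,q)$ have parameters $(\theta^*,t^*)$. Then $\|\theta^*\|_\infty\le3K$, so some $\theta\in\Theta$ is within $h$ of $\theta^*$. The corresponding right-hand sides differ by $\zeta\le2mh$. Since $\Gamma(\phi(p))=\Gamma(q)\le\Gamma$, inequality (2) gives $\|p(\theta,t^*)-p\|_\infty\le\rho'$. By monotonicity, no node $(\theta,[t,t'])$ with $t^*\in[t,t']$ is pruned.

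The depth is $O(\ell)$, because $p(\theta,\cdot)$ is $K^{2n}$-Lipschitz. So some such node reaches the last case of Line 3. There $\|p(\theta,t')-p(\theta,t)\|_\infty\le5\rho'$, and hence $\|p(\theta,t)-p\|_\infty\le6\rho'$. By (3),

$$
\|q(\theta,t)-q\|_\infty\le2mh+6mK\rho'+h\le7mK\rho'.
$$

The computed point is therefore within $9mK\rho'$ of $(p,q)$. Its projection is added to $\mathcal N$ and is no farther from $(p,q)$.

To count nodes, fix $\theta$ and a depth. If $[t,t']$ is bisected, then for some $v$ the interval $[p_v(\theta,t),p_v(\theta,t')]$ is longer than $\rho'$ and meets $[-K-3\rho',K+3\rho']$. For fixed $v$, these intervals have disjoint interiors by monotonicity. Hence at most $n(2K/\rho'+8)$ nodes are bisected at this depth. Summing over the depths and over $\Theta$ gives the bound. ∎

From now on, let $\eta=\min\{\varepsilon,\delta,1\}$ and $\rho=\eta/(8mK)$, so that $\ell=O(n\log K+\log(m/\eta))$. Choose a set $X_\rho\subset X$ of at most $\lceil2K/\rho\rceil^k$ points that comes within $\rho$ of every point of $X$. It is computed beforehand, with one linear program per grid cube.

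**Algorithm 3** Global optimization of (1)

*Input:* Problem (1), $\varepsilon,\delta>0$, $\Gamma\ge1$. *Output:* an $(\varepsilon,\delta)$-optimal solution or "infeasible".

1. Compute $\mathcal N$ by Algorithm 2.
2. Evaluate $C$ and $G$ on $X_\rho\times\mathcal N\times Z$ with error at most $\eta/8$. Accept a point if all computed components of $G$ are at most $\eta/2$.
3. **Return** an accepted point of least computed cost, or "infeasible" if there is none.

A *node* of Algorithm 3 is a triple consisting of a point of $X_\rho$, a node of Algorithm 2 and an element of $Z$.

**THEOREM 2.9.** *Let Assumptions 1 and 2 hold, and let $\Gamma\ge1$ satisfy $\Gamma(q)\le\Gamma$ at all feasible points of (1). Put $d=k+\kappa+1$, or $d=k+\kappa$ if the root pressure is prescribed. Then Algorithm 3 returns an $(\varepsilon,\delta)$-optimal solution or correctly reports infeasibility after at most*

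$$
|Z|\;\ell\;\Gamma^\kappa\Big(\frac{c_0\,m^4K^5}{\eta}\Big)^{d}
$$

*nodes, where $c_0$ is an absolute constant. Each node needs at most one evaluation and test of $C$ and $G$, together with $O(m^4\ell^3)$ operations and evaluations of the $H_a$ to $O(\ell)$ digits. The returned pair $(p,q)$ is within distance $\delta$ of $\mathcal M$.*

*Proof.* The counts and the last assertion follow from Propositions 2.7 and 2.8. An accepted point satisfies $G\le5\eta/8$. Its pair $(p,q)$ is within $\rho$ of $\mathcal M$, so $|H_a|\le3K\rho$ on passive arcs and $\|\operatorname{div}q-b\|_\infty\le m\rho$. Thus it is $\delta$-feasible.

If (1) is feasible, it has an optimal solution by compactness. Some point tested in Line 2 has the same $z$ and is within $\rho$ of it. At this point $G\le\eta/8$ and $C\le C^*+\eta/8$. It is therefore accepted, and the returned point costs at most $C^*+3\eta/8$. ∎

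The factor $\Gamma^\kappa$ is not an artifact of the analysis.

**THEOREM 2.10.** *Let $k,\kappa\ge0$ and $j\ge1$ be integers, and let $Z$ be finite and nonempty. There are constraints of the form (1) that satisfy Assumptions 1 and 2 with $\kappa$ active arcs, $m=O((\kappa+1)j^2)$, $K=2j+3$ and $\Gamma=2^j$, and that have the following property. Let $\varepsilon\le1/36$. Any deterministic algorithm that finds an $(\varepsilon,\delta)$-optimal solution for every smooth $1$-Lipschitz objective $C$, using point evaluations of $C$ and its derivatives, needs in the worst case at least*

$$
|Z|\,\Gamma^\kappa(18\varepsilon)^{-(k+\kappa+1)}-1
$$

*evaluations.*

For fixed $k$ and $\kappa$ and for $\delta=\varepsilon$, this matches Theorem 2.9 up to factors polylogarithmic in $\Gamma/\varepsilon$.

*Proof.* Take $G=0$, $b=0$, $X=[0,1]^k$, and the bounds $\pm K$ for all pressures and flows.

An *amplifier* is a pendant path of $j$ arcs, directed away from its base, with the ODE $\partial_sy=(\ln2)(y-q)$. Each of its arcs has $F(q,y)=2y-q$ and carries no flow. The pressure at its tip is thus $2^j$ times the pressure at its base. Attach one amplifier to the root $o$.

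Next attach $\kappa$ copies of the following gadget. It has two new vertices $u,w$, an active arc $(w,u)$, and arcs $(u,o)$ and $(o,w)$ with $\partial_sy=-q$. For each of the $2j+2$ functions

$$
g(q)=\tfrac12\cos(2^iq)\quad\text{or}\quad g(q)=\tfrac12\sin(2^iq),\qquad i=0,\dots,j,
$$

it has a vertex $v_g$ with an amplifier, an arc $(u,v_g)$ with $\partial_sy=-q+2^{-j}g(q)$, and an arc $(v_g,w)$ with $\partial_sy=-q-2^{-j}g(q)$. Assumption 2 holds with $H(y,y',q)=F(q,y)-y'$, and every flow has gain $2^j$.

Let $p_o=2^{-j}t$ with $t\in[0,1]$. In each gadget choose $r\in[0,1]$ and send flow $r$ along each of its $2j+3$ two-arc paths from $u$ to $w$, returning over the active arc. Set $p_u=p_o+r$, $p_w=p_o-r$ and $p_{v_g}=p_o+2^{-j}g(r)$. This gives a feasible point, and the amplifier tips have the pressures $t$ and $t+g(r)$.

Put $\tau=18\varepsilon\le1/2$. Restrict $t$ and the coordinates of $x$ to multiples of $\tau$, and each $r$ to multiples of $2^{-j}\tau$. This gives at least $2^{j\kappa}\tau^{-(k+\kappa+1)}$ points. We claim that any two have distance at least $\tau/3$. This is clear if they differ in $t$ or $x$. Otherwise $r\ne r'$ in some gadget. The largest $i\le j$ with $2^i|r-r'|\le1$ satisfies $2^i|r-r'|\ge\tau$. One of the two corresponding functions $g$ then changes by at least $\sin(\tau/2)/\sqrt2\ge\tau/3$.

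The open balls of radius $3\varepsilon$ around these points, taken for each $z\in Z$, are therefore disjoint. Run the algorithm on $C\equiv0$. If it uses fewer evaluations than claimed, some ball contains neither an evaluation point nor the output. A mollified cone gives a smooth $1$-Lipschitz objective supported in this ball, with value at most $-2\varepsilon$ at the center. For this objective the algorithm returns the same point, whose cost is $0>C^*+\varepsilon$. ∎

### 2.3. Decomposition of Separable Problems

We call (1) *separable* if $k=0$, $Z=\prod_aZ_a$ with $|Z_a|\le K$, and

$$
C=\sum_{a=(u,v)}C_a(p_u,p_v,q_a,z_a),\qquad G=\big(G_a(p_u,p_v,q_a,z_a)\big)_{a=(u,v)}.
$$

In this case we impose Assumption 1 on the $C_a$ and $G_a$ instead of $C$ and $G$.

Partition $\mathcal A$ into the arc sets $\mathcal A_i$ of connected subgraphs, called *pieces*. The *incidence graph* $\mathcal I$ is the bipartite graph that joins each piece to its vertices. A vertex $v$ is a *port* of piece $i$ if the edge $\{i,v\}$ lies on a cycle of $\mathcal I$. Put

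$$
\kappa_i=\#\{\text{active arcs in }\mathcal A_i\}+\big(\#\{\text{ports of }i\}-1\big)_+ .
$$

Let $\Gamma_i\ge1$ be a known bound on the gain of paths within piece $i$ at feasible points.

**THEOREM 2.11.** *Let (1) be separable and satisfy Assumptions 1 and 2. Suppose that pieces and a tree decomposition of $\mathcal I$ of width $w$ with $O(m)$ bags are given. Then one can find an $(\varepsilon,\delta)$-optimal solution or establish infeasibility with $N^{O(w)}$ operations and evaluations to $N^{O(1)}$ digits, where*

$$
N=\max_i\ \Gamma_i^{\kappa_i}\,(mK/\eta)^{\kappa_i+1}.
$$

*Proof.* We first cover each piece. Fix a flow $q^0$ on a spanning tree with $\operatorname{div}q^0=b$, and put $b^i=\operatorname{div}(q^0|_{\mathcal A_i})$. For a feasible $q$, the numbers $\operatorname{div}_v(q|_{\mathcal A_i})-b^i_v$ sum to zero over $v$ for each $i$, and over $i$ for each $v$. They form a circulation on $\mathcal I$, and so they vanish unless $v$ is a port of $i$.

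Join the ports of piece $i$ by a star of artificial active arcs with flow bounds $\pm3m^2K$. The restriction of any feasible point then extends to a state of the augmented piece with supplies $b^i$, within the bounds. Its gain is at most $\Gamma_i^2$, since a simple path consists of at most two paths in the piece and at most two star arcs.

Apply Proposition 2.8 to the augmented piece, with $3m^2K$ in place of $K$ and with $\rho=\eta/(8mK)$. In $N^{O(1)}$ steps this gives a set $\mathcal N_i$. For each of its points and each $a\in\mathcal A_i$, evaluate $C_a$ and $G_a$ for all $z_a$ with error at most $\rho$. Select a $z_a$ of least computed cost among those whose computed $G_a$ is at most $2K\rho$. Delete the point if some arc has no such $z_a$.

Now consider the following finite problem. Choose a remaining point $(p^i,q^i)$ for each piece, and for each vertex a value $p_v$ from a grid of mesh at most $\rho$ in $P_v$. Minimize the total computed cost subject to

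$$
|p^i_v-p_v|\le2\rho\quad\forall\{i,v\}\in\mathcal I,\qquad
\Big|\rho\sum_i\big\lfloor\operatorname{div}_v(q^i|_{\mathcal A_i})/\rho\big\rfloor-b_v\Big|\le2m\rho\quad\forall v.\tag{6}
$$

If (1) is feasible, rounding an optimal solution gives a solution of (6) with computed cost at most $C^*+m(K+1)\rho$.

Conversely, take a solution of (6), and combine the pressures $p_v$ with the flows and integer values of the pieces. The resulting point satisfies

$$
\|\operatorname{div}q-b\|_\infty\le3m\rho,\qquad G_a\le5K\rho,\qquad |H_a|\le7K\rho\quad(a\in\mathcal A_{pas}).
$$

Its true cost exceeds the computed cost by at most $m(2K+1)\rho$. An optimal solution of (6) therefore gives an $(\varepsilon,\delta)$-optimal solution of (1).

We solve (6) by dynamic programming on the tree decomposition. Assign each edge of $\mathcal I$ to one bag containing it. A table entry records the choices for the members of a bag. For each vertex in the bag, it also records the partial sum in (6) over the edges processed so far, an integer of modulus $O(mK/\rho)$. The first condition of (6) is checked when its edge is processed, and the second when its vertex is forgotten. The cost of a piece is added when the piece is forgotten. Each table has $N^{O(w)}$ entries, and two tables are combined by enumerating pairs of entries. ∎

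Recall that the *blocks* of $\mathcal G$ are its bridges and its maximal 2-connected subgraphs, where parallel arcs count as a cycle.

**COROLLARY 2.12.** *Fix $r\in\mathbb N$. Let (1) be separable and satisfy Assumptions 1 and 2. Suppose that every block has treewidth at most $r$ or contains at most $r$ active arcs. Let $\Gamma$ be a known bound on the gain within the blocks of the second kind at feasible points. Then one can find an $(\varepsilon,\delta)$-optimal solution or establish infeasibility with a number of operations and evaluations polynomial in $m$, $K$, $1/\eta$ and $\Gamma$. If every block of treewidth greater than $r$ is free of active arcs, the bound does not depend on $\Gamma$.*

*Proof.* Split the blocks of treewidth at most $r$ into single arcs. These pieces have $\kappa_i\le2$, and we can take $\Gamma_i=K^2$. Take every other block as one piece. It has no ports, so $\kappa_i$ is its number of active arcs. Each block of $\mathcal I$ is an edge or a subdivision of a split block. Hence $\mathcal I$ has treewidth at most $\max\{r,2\}$, and for fixed $r$ a decomposition of this width is found in linear time [4]. Apply Theorem 2.11, noting that $\Gamma_i^{\kappa_i}=1$ when $\kappa_i=0$. ∎

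## 3. Existence of Passive Laws

Assumption 2 can be checked on the right-hand side of the ODE. Neither convexity nor a sign condition on truncation errors is needed.

**LEMMA 3.1.** *Let $f$ be continuously differentiable. Suppose that $\partial_sy=f(s,q,y)$, $y(0)=y^0$, is solvable on $[0,1]$ for all $(q,y^0)\in Q_a\times P_u$, and put $F(q,y^0)=y(1)$. Assume that for some $M>0$*

$$
|q|+|\partial_yf|\le-M\,\partial_qf
$$

*holds along all these solutions. Then $F(q,y)-y'$ extends to a function on $\mathbb R^3$ that satisfies the bounds in Assumption 2 for some $K$. The extension is evaluable if $F$ is.*

*Proof.* Let $\hat q$ and $\hat y$ be the projections onto $Q_a$ and $P_u$, and define

$$
H(y,y',q)=F(\hat q,\hat y)+(y-\hat y)-(q-\hat q)-y'.
$$

With $\psi(s)=\exp\int_s^1\partial_yf$, the variational equations give

$$
\partial_yF=\psi(0)=1+\int_0^1\psi\,\partial_yf\,\mathrm ds,\qquad \partial_qF=\int_0^1\psi\,\partial_qf\,\mathrm ds .
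$$

By compactness, $\psi$ lies between positive constants and $\partial_qF$ is bounded. The hypothesis yields $-M\partial_qF\ge|q|\min\psi+|\partial_yF-1|$. Finally, $H_2=1$ and $H_1\in\{\partial_yF,1\}$, while $H_3$ equals $-\partial_qF$ inside $Q_a$ and $1$ outside. ∎

By compactness, the hypothesis holds whenever $\partial_qf<0$. It also holds for the water pipe equation $f=-\lambda q|q|-\sigma$ with $\lambda>0$. Inclined gas pipes require a change of variables, which we describe next.

## 4. Application – Stationary Gas Transport

### 4.1. The Model

As in [10], the pressure in a pipe $a=(u,v)$ obeys the stationary isothermal Euler equation

$$
\Big(1-\frac{c^2q^2}{A^2p^2}\Big)\partial_xp=-\frac{\lambda c^2}{2DA^2}\frac{q|q|}{p}-\frac{g\sigma}{c^2}\,p,\qquad0<x<L.\tag{7}
$$

Here $c$ is the speed of sound and $g$ the gravitational acceleration. The pipe has length $L$, diameter $D$, cross-section $A$, friction coefficient $\lambda$ and slope $\sigma$. All other elements count as active arcs.

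Fix constants $0<\nu_0<\nu<1$ with $\nu_0$ and $\nu^2$ rational. In this section, implied constants may depend on them.

**ASSUMPTION 3.** *The data are rational and satisfy the following.*

1. *The pressure bounds lie in $[\underline p,\overline p]$ with $\underline p>0$, and the flow bounds lie in $[-\overline q,\overline q]$.*
2. *For each pipe, $G$ contains the subsonic constraints $cq_a/A\le\nu_0p_v$ and $-cq_a/A\le\nu_0p_u$.*
3. *There are heights $h_v$ with $\sigma L=h_v-h_u$ for each pipe and $g|h_v|\le c^2/2$. Moreover, $2Dg|\sigma|\le\nu^2\lambda c^2$.*

For $\nu_0=0.8$ and $\nu^2=2/3$, the subsonic constraints are those of [10], and the slope condition becomes $3Dg|\sigma|\le\lambda c^2$, as in [10, Lemma 4.14]. For natural gas, the height condition allows differences of roughly ten kilometers. Following [10], we measure the violation of (7) by the error in the inflow pressure.

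The valve and polyhedral compressor models of [10, Section 5] are separable. So are the three objectives used there: the number of running compressors, the sum of the pressures, and the power loss.

Let $K_0\ge2$ be a bound for the constants in Assumption 1, for $\overline p$, $1/\underline p$ and $\overline q$, and for $c/A$, $\lambda L/D$ and their reciprocals. In the separable case, let it also bound the $|Z_a|$.

### 4.2. Passivity and Bounds on the Gain

We use the variable $\pi=Wp^2$, where $W=\exp(2gh/c^2)\in(1/3,3)$ and $h$ is the local height. At the vertices, $\pi$ lies between $\underline\pi=\underline p^2/3$ and $\overline\pi=3\overline p^2$.

**LEMMA 4.1.** *Under Assumption 3, each pipe satisfies Assumption 2 in the variable $\pi$ with $K=K_0^{O(1)}$. The function $H_a$ can be evaluated in time polynomial in $K_0$, the encoding length and the number of requested digits.*

*Proof.* Let $q\ge0$. We integrate against the flow, using $s=1-x/L$. Put

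$$
\alpha=\frac{\lambda L}{2D},\qquad\beta=\frac{g\sigma L}{c^2},\qquad\mu=\frac{c^2q^2}{A^2p^2},\qquad\chi=\frac{\nu^2}{1-\nu^2}.
$$

Then $|\beta|\le\min\{1,\nu^2\alpha\}$, and (7) gives

$$
\partial_s\mu=-\frac{2\mu(\alpha\mu+\beta)}{1-\mu},\qquad
\partial_s\pi=\frac{2(\alpha+\beta)\pi\mu}{1-\mu}=\frac{2(\alpha+\beta)c^2q^2W}{A^2(1-\mu)}.\tag{8}
$$

The interval $0\le\mu\le\nu^2$ is forward invariant. So the solution with $\pi(0)=y>0$ exists on $[0,1]$ whenever $y\ge y_0(q):=W(0)c^2q^2/(A\nu)^2$. Put $\Delta(q,y)=\pi(1)-y$. By (8),

$$
\varrho q^2\le\Delta(q,y)\le\frac{\varrho q^2}{1-\nu^2},\qquad\varrho=\frac{2(\alpha+\beta)c^2}{A^2}\int_0^1W\,\mathrm ds,\tag{9}
$$

and both $\varrho$ and $1/\varrho$ are at most $K_0^{O(1)}$.

The variational equation gives $\partial_y\Delta=\exp(-I)-1$, where

$$
I(q,y)=\int_0^1\frac{2(\alpha+\beta)\mu^2}{(1-\mu)^2}\,\mathrm ds=\int_0^1\frac{\mu}{1-\mu}\frac{\partial_s\pi}{\pi}\,\mathrm ds\le\frac{\max_s\mu}{1-\nu^2}\cdot\frac{\Delta}{y}\le\frac{\chi\Delta}{y}.\tag{10}
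$$

The first equation in (8) also shows that

$$
I=\ln\frac{1-\mu(1)}{1-\mu(0)}-2\beta\int_0^1\frac{\mu}{1-\mu}\,\mathrm ds\le3\chi.\tag{11}
$$

Since $\Delta(\tau q,\tau^2y)=\tau^2\Delta(q,y)$ for $\tau>0$, we have $q\,\partial_q\Delta=2\Delta+2y|\partial_y\Delta|$. With (10), this gives for $q>0$

$$
2\Delta/q\le\partial_q\Delta\le2(1+\chi)\Delta/q.\tag{12}
$$

Let $\hat q=\min\{q,\overline q\}$, and extend $\Delta$ to all $q\ge0$ and $y\in\mathbb R$ by

$$
\hat\Delta_a(q,y)=\Delta\big(\hat q,\max\{y,\underline\pi,y_0(\hat q)\}\big)+q-\hat q .
$$

Define $\hat\Delta_{\bar a}$ in the same way for the reversed pipe, and set

$$
H_a(\pi_u,\pi_v,q)=
\begin{cases}
\pi_u-\pi_v-\hat\Delta_a(q,\pi_v),&q\ge0,\\
\pi_u-\pi_v+\hat\Delta_{\bar a}(-q,\pi_u),&q\le0.
\end{cases}
$$

This function is continuous and piecewise smooth, and $H_a(0)=0$. It is the residual of (7) at all points within the bounds that have $\mu\le\nu^2$ at the outlet.

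By symmetry, it suffices to check the derivatives for $q>0$. By (11), $H_1=1$ and $\exp(-3\chi)\le H_2\le1$. For $q>\overline q$ we have $H_3=1$. For $q<\overline q$, the derivative $H_3$ obeys the bounds in (12). This includes the region where the maximum is $y_0(q)$, since there $H_3=2\Delta/q$ by homogeneity. By (9), $H_3/q$ lies between $K_0^{-O(1)}$ and $K_0^{O(1)}$. Finally,

$$
|H_1-H_2|\le\frac{\chi\Delta}{\underline\pi}\le\frac{\chi\overline q}{2\underline\pi}H_3 .
$$

This proves the inequalities of Assumption 2.

To evaluate $H_a$, integrate (8) in the variables $\mu$ and $\ln\pi$. The right-hand sides are rational functions of $\mu$. On the complex disk $|\mu|\le(1+\nu^2)/2$, they and their derivatives are $O(K_0)$. Taylor steps of length $\Theta(1/K_0)$ thus converge geometrically in the order, and errors are amplified by at most $\exp(O(K_0))$. An order and a working precision linear in $K_0$ and the required number of digits suffice. ∎

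For horizontal pipes, (11) gives $\Gamma(q)\le(1-\nu^2)^{-(n-1)}$. This is below $1.5$ for $n=40$ and $\nu=0.1$, but it grows exponentially in $n$. The next lemma removes this growth: a pipe amplifies only to the extent that it dissipates, and the total dissipation is limited by the throughput.

**LEMMA 4.2.** *Let Assumption 3 hold, and let $(\pi,q)\in\mathcal M$ satisfy $\underline\pi\le\pi\le\overline\pi$ and $\|q\|_\infty\le\overline q$. Let $\mathcal B$ be a block or the whole network, with at most $r$ active arcs. Then every simple path in $\mathcal B$ has gain at most $\exp\big(27\,T_r/(1-\nu^2)^2\big)$. Here $A_{\min}$ is the smallest cross-section, and*

$$
T_r=\frac{c\,(\|b\|_1+r\overline q)\,\overline p^{\,2}}{A_{\min}\,\underline p^{\,3}}
$$

*is the normalized throughput.*

*Proof.* Orient each pipe so that $q_a\ge0$. The map $y\mapsto y+\hat\Delta_a(q_a,y)$ has slope between $\exp(-I_a)$ and $1$, where $I_a$ is the supremum of $I(q_a,y)$ over $y\ge\max\{\underline\pi,y_0(q_a)\}$. So the pipe has gain at most $\exp(I_a)$ in both directions.

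For these $y$ we have $\mu\le\sqrt\mu\le3cq_a/(A\underline p)$ along the pipe. By (9) and $H_a=0$, we also have $\Delta(q_a,y)\le(\pi_u-\pi_v)/(1-\nu^2)$. Hence (10) gives

$$
0\le I_a\le\frac{9c}{(1-\nu^2)^2A_{\min}\,\underline p^3}\;q_a(\pi_u-\pi_v).
$$

Let $b'=\operatorname{div}(q|_{\mathcal B})$. Deleting the arcs of $\mathcal B$ leaves one component for each vertex $v$ of $\mathcal B$, and $b'_v$ is the sum of $b$ over that component. Thus $\|b'\|_1\le\|b\|_1$. Summation by parts yields

$$
\sum_{a\text{ pipe in }\mathcal B}q_a(\pi_u-\pi_v)=\sum_vb'_v\pi_v-\sum_{a\text{ active in }\mathcal B}q_a(\pi_u-\pi_v)\le3\overline p^2(\|b\|_1+r\overline q).
$$

So the sum of the $I_a$ over all pipes of $\mathcal B$ is at most $27\,T_r/(1-\nu^2)^2$. ∎

### 4.3. Polynomial Running Time

We can now turn the finite termination result [10, Corollary 4.11] into a bound on the number of bit operations for the following networks.

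**COROLLARY 4.3.** *Fix $r$, $\nu_0$ and $\nu$. Consider a separable gas transport problem that satisfies Assumptions 1 and 3 and whose functions $C_a$, $G_a$ can be evaluated in polynomial time. In each of the following cases, one can compute an $(\varepsilon,\delta)$-optimal solution or establish infeasibility.*

1. *Every block is free of active elements or has treewidth at most $r$. This holds, in particular, if no active element lies on a cycle. The time is polynomial in the encoding length, $K_0$, $1/\varepsilon$ and $1/\delta$.*
2. *Every block contains at most $r$ active elements or has treewidth at most $r$. The time is polynomial in the same quantities and in $\exp(T_r)$.*

*Proof.* Let $\eta'=\eta/(mK_0)^{c_1}$ with a sufficiently large constant $c_1$. Pass to the variable $\pi$, and round its bounds outward by at most $\eta'$ to rational numbers in $[\underline\pi,\overline\pi]$. Define $C_a$ and $G_a$ at $\pi$ through the projections of the numbers $\sqrt{\pi_v/W_v}$ onto $P_v$. The resulting problem is a relaxation of the original one. By Lemma 4.1, it satisfies Assumptions 1 and 2 with $K=K_0^{O(1)}$.

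Apply Corollary 2.12 with tolerance $\eta'$, using Lemma 4.2 in the second case. All numbers in the algorithm have polynomial length, and each evaluation takes polynomial time by Lemma 4.1. If infeasibility is reported, the original problem is infeasible as well.

Otherwise transform the solution back, project it onto $P$, and round it within $P$ to accuracy $\eta'$. The constraint violations, the residuals $H_a$ and the excess cost remain at most $(mK_0)^{O(1)}\eta'$. For large $c_1$, the subsonic constraints are violated by at most $(\nu-\nu_0)\underline p$. Then $\mu\le\nu^2$ at every outlet, so $H_a$ is the true residual of (7). The error in the inflow pressure is at most $3|H_a|/\underline p$. Hence the point is $(\varepsilon,\delta)$-optimal. ∎

## 5. Outlook

We have shown that passive ODE constraints do not enter the exponent of the tolerance in the node count. For separable problems, the enumeration of integer variables can also be avoided on a class of networks with unbounded treewidth. The bounds concern the worst case, their polynomial factors have not been optimized, and the algorithms have not been implemented. In practice, the convex relaxations of [10] could be used to discard most nodes early.

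Theorem 2.10 relies on a nonseparable black-box objective. We do not know whether the dependence on $\Gamma$ in Corollary 2.12, or on $\exp(T_r)$ in Corollary 4.3, is necessary. The extension to instationary flow, suggested in [10], is not addressed here.
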